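# The cost of finitely many time delays in reaction-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear parabolic equation is steered by a delayed feedback whose kernel is a measure with a prescribed bound on its total variation. We ask how much the optimal value of a tracking functional increases if only $m$ time delays, with free positions and weights, may be used. The increase is proved to be $O(m^{-6})$ for histories that are $H^2$ in time and compatible with the boundary condition, and for bounded targets that are $H^1$ in time. For every such nonzero history, some target attains this order. For targets generated by a kernel strictly within the bound, the limit of $m^6$ times the increase is computed. Suppose in addition that the generating kernel is unique, that its absolutely continuous part has a density $g\ne0$, and that the time derivative of the state jumps at $t=0$. Then the limit is positive, and the optimal delays are asymptotically distributed with a density proportional to $|g|^{2/7}$.

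## 1 Introduction

This paper is concerned with the number of time delays that a feedback controller of Pyragas type needs. The model is the equation
$$
\partial_t y(x,t)-\Delta y(x,t)+R(y(x,t))=\sum_{i=1}^m\kappa_i\,y(x,t-s_i)\quad\text{in } Q=\Omega\times(0,T),\tag{1.1}
$$
with homogeneous Neumann conditions and a given history $y_0$ for $t\le0$. The delays $s_i\in[0,b]$ and the weights $\kappa_i$ are chosen to minimize $\frac12\|y-y_Q\|^2_{L^2(Q)}$.

This problem was introduced by Casas, Mateos and Tröltzsch [3]. In [2], the same authors admit the more general right-hand side $\int y(x,t-s)\,d\mu(s)$ with a measure $\mu$. As explained in [3], the number $m$ may be fixed by the hardware, for instance by the number of mirrors in a laser. It is then natural to ask what this restriction costs, and where the delays should be placed when many are available.

To compare different $m$, we impose $\sum_i|\kappa_i|\le M$ in place of the box constraints and the quadratic penalty of [3]. Let $v_m$ be the optimal value with $m$ delays, and $v$ the optimal value over all measures of total variation at most $M$. Under the regularity assumptions (A1)–(A3) below, we prove
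$$
0\le v_m-v\le C\,m^{-6}.\tag{1.2}
$$
This requires no convexity, no second-order condition, and no regularity of the optimal measure.

If the target is the state generated by a measure $\mu$ of norm less than $M$, we find the exact asymptotics. The simplest case is a history that is constant in time, with $b<T$. Let $g$ be the density of the absolutely continuous part of $\mu$, and let $\zeta=\partial_ty(0+)-\partial_ty(0-)$. Then
$$
\lim_{m\to\infty}m^6\,v_m=\frac{\|\zeta\|_{L^2(\Omega)}^2}{60480}\Big(\int_0^b|g(s)|^{2/7}\,ds\Big)^7 .\tag{1.3}
$$
If this number is positive, the optimal delays have a limiting density proportional to $|g|^{2/7}$. Theorem 4.3 covers general histories. It also covers states whose first jump occurs in the $k$-th time derivative, for which the exponent $6$ becomes $2k+4$.

The mechanism is as follows. The jump $\zeta$ returns at time $s_i$ as a jump $\kappa_i\zeta$ of $\partial_t^2y$. On short time scales, the state therefore resembles a quadratic spline whose knots are the delays. The numbers $60480$ and $2/7$ come from the theorem of Barrow and Smith [1] on splines with free knots.

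Two difficulties separate this picture from a proof. First, the state need not determine the kernel, so the error in the state need not control the error of the spline. Second, for an unreachable target, a state error of order $m^{-3}$ only gives a cost error of order $m^{-3}$. Even after the linear term is removed, the product of kernel and state in (1.1) leaves a quadratic term whose direct estimate is $O(m^{-5})$. We gain the last power by choosing the delays at random.

Let us compare with earlier work. Kernel functions were optimized in [12], and a second-order analysis for a fixed number of delays is given in [10]. Convergence of optimal measures supported on a grid is proved in [2]. Shikhman [15] and Ishizaka [8] establish sharp stability estimates for rough data in the bounded Lipschitz and Wasserstein distances between kernels. Atoms are placed optimally for the transport cost in [9]. Estimates of this kind give at most first order in $1/m$ for the state, and [15] expressly leaves aside adaptive nodes and higher orders.

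For ordinary delay equations, prescribed quadrature rules are studied by Cassidy [4] and Pulch [14], who both discuss the jump at $t=0$. Formula (1.3) is analogous to Zador's theorem in quantization [7]. We know of no earlier sharp rate for $v_m-v$, nor of a lower bound for the state error that holds for all placements of the delays.

Section 2 introduces the two problems and analyzes the state and the adjoint state. Section 3 deals with the approximation of a measure by Dirac measures. The main theorems are proved in Section 4, and Section 5 evaluates them in examples.

## 2 Analysis of the optimization problems

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. We fix $0<b\le T$ and $M>0$, and set $Q^-=\Omega\times(-b,0)$. The norm and inner product of $L^2(Q)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$; those of $L^2(\Omega)$ carry the subscript $\Omega$. The total variation norm is $\|\cdot\|_{\mathcal M}$. For scalar functions, $\|f\|_p=(\int|f|^p)^{1/p}$, also when $p<1$.

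Let $A=-\Delta$ be the Neumann Laplacian in $L^2(\Omega)$, with an orthonormal eigenbasis $(e_n)_{n\ge1}$ and eigenvalues $\alpha_n\ge0$. We put $\hat f_n=(f,e_n)_\Omega$. For $\mu\in\mathcal M[0,b]$, let $(\mu*y)(t)=\int_{[0,b]}y(t-s)\,d\mu(s)$. The state $y_\mu$ solves
$$
\partial_ty+Ay+R(y)=\mu*y\ \text{ in }(0,T),\qquad y=y_0\ \text{ in }[-b,0].\tag{2.1}
$$

Let $U=\{\mu\in\mathcal M[0,b]:\|\mu\|_{\mathcal M}\le M\}$, and let $U_m$ consist of the elements of $U$ of the form $\sum_{i=1}^m\kappa_i\delta_{s_i}$. With $J(\mu)=\frac12\|y_\mu-y_Q\|^2$, the two problems are
$$
(\mathrm P)\quad v=\min_{\mu\in U}J(\mu),\qquad\qquad(\mathrm P_m)\quad v_m=\min_{\mu\in U_m}J(\mu).
$$
The following assumptions are in force throughout.

- **(A1)** $R\in C^2(\mathbb R)$, and $R'$ is bounded from below.
- **(A2)** $y_0\in C(\bar Q^-)\cap H^2(-b,0;L^2(\Omega))$ and $y_0(0)\in D(A)$.
- **(A3)** $y_Q\in L^\infty(Q)\cap H^1(0,T;L^2(\Omega))$.

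We use three facts from [2, Theorems 2.2 and 2.5, Lemma 3.2]. Equation (2.1) has a unique solution $y_\mu\in C(\bar Q)\cap H^1(Q)$. The states $y_\mu$, $\mu\in U$, are bounded in $C(\bar Q)$. Weak* convergence of the measures implies convergence of the states in $C(\bar Q)$. Since $U$ and $U_m$ are weak* sequentially compact, both minima are attained.

Let $k\ge1$ and $\zeta\in L^2(\Omega)$. We say that $y\in L^2(-b,T;L^2(\Omega))$ belongs to $\mathcal B_k(\zeta)$ if
$$
\hat y_n(t)=\hat\zeta_n\frac{t_+^k}{k!}+\rho_n(t),\qquad\rho_n\in W^{k+1,1}(-b,T),\qquad\sum_n\|\rho_n^{(k+1)}\|_1^2<\infty .\tag{2.2}
$$
Thus $\zeta$ is the jump of $\partial_t^ky$ at $t=0$. The derivatives $\gamma_n=\hat y_n^{(k+1)}=\hat\zeta_n\delta_0+\rho_n^{(k+1)}$ are measures on $(-b,T)$ with $\sum_n\|\gamma_n\|_{\mathcal M}^2<\infty$. We extend them by zero.

With the notation $\varphi^\mu(t)=\int\varphi(t+s)\,d\mu(s)$, the adjoint equation of [2, 3] reads
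$$
-\partial_t\varphi+A\varphi+R'(y_\mu)\varphi=y_\mu-y_Q+\varphi^\mu\ \text{ in }(0,T),\qquad\varphi=0\ \text{ for }t\ge T.\tag{2.3}
$$

**Theorem 2.1.** *Let $\mu\in U$. Then $y_\mu\in\mathcal B_1(\zeta_\mu)$, with $\rho_n\in H^2(-b,T)$ and*
$$
\zeta_\mu=-Ay_0(0)-R(y_0(0))+\int_{[0,b]}y_0(-s)\,d\mu(s)-\partial_ty_0(0).\tag{2.4}
$$
*Equation (2.3) has a unique solution $\varphi\in L^\infty(Q)\cap H^1(Q)$, and $\check\varphi=\varphi(T-\cdot)$ belongs to $\mathcal B_1(y_\mu(T)-y_Q(T))$.*

*Proof.* The state $y=y_\mu$ is bounded and lies in $H^1(-b,T;L^2(\Omega))$. Hence $f=\mu*y-R(y)$ lies in $H^1(0,T;L^2(\Omega))$. The function $u=\hat y_n'=\hat f_n-\alpha_n\hat y_n$ belongs to $H^1(0,T)$ and satisfies
$$
u'+\alpha_nu=\hat f_n',\qquad u(0)=(f(0)-Ay_0(0),e_n)_\Omega .
$$
The kernel $\alpha_ne^{-\alpha_nt}$ has $L^1(0,T)$-norm at most one, so $\alpha_n\|u\|_1\le|u(0)|+\|\hat f_n'\|_1$. Therefore
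$$
\|\hat y_n''\|_{L^1(0,T)}\le|u(0)|+2\|\hat f_n'\|_1,
$$
which is square summable in $n$. On $(-b,0)$ we use (A2). The jump of $\hat y_n'$ at $0$ is the $n$-th coefficient of (2.4). This proves the first assertion.

The function $\check\varphi$ has to vanish for $t\le0$ and to solve $\partial_t\check\varphi+A\check\varphi=f$, where now
$$
f=(y-y_Q)(T-\cdot)-R'(y(T-\cdot))\check\varphi+\mu*\check\varphi .
$$
Since $e^{-tA}$ is a contraction on $L^\infty(\Omega)$, Picard iteration gives a unique solution in $L^\infty(Q)$. Then $f\in L^2(Q)$, so $\check\varphi\in H^1(Q)$. By (A1), (A3) and the boundedness of $\check\varphi$, it follows that $f\in H^1(0,T;L^2(\Omega))$. The first part of the proof now applies with zero history. ∎

Let $Sf$ be the solution of $\partial_tz+Az=f$ with $z=0$ for $t\le0$. The operator $S$ maps $L^2(Q)$ boundedly into $H^1(Q)$, so it is compact on $L^2(Q)$. For a measure $\lambda$ and $r\ge2$, we define the $r$-fold primitive
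$$
\mathcal I^r\lambda(t)=\int\frac{(t-s)_+^{r-1}}{(r-1)!}\,d\lambda(s).
$$
It is continuous. If $\lambda$ is carried by a compact interval and annihilates the polynomials of degree less than $r$, then $\mathcal I^r\lambda$ vanishes outside the interior of that interval.

**Lemma 2.2.** *Let $y\in\mathcal B_k(\zeta)$ and $r=k+2$. Consider measures $\lambda\in\mathcal M[0,b]$ for which $\Lambda=\mathcal I^r\lambda$ is supported in $[0,b]$. Then*
$$
\|S(\lambda*y)\|\le C\|\Lambda\|_\infty ,
$$
*with $C$ independent of $\lambda$. If a sequence of such measures satisfies $m^r\Lambda_m\overset{*}{\rightharpoonup}0$ in $L^\infty(0,b)$, then*
$$
m^r\|S(\lambda_m*y)-\zeta\Lambda_m\|\to0 .
$$

*Proof.* Put $F_n=\Lambda*\gamma_n=\hat\zeta_n\Lambda+\Lambda*\rho_n^{(k+1)}$. Since $\lambda=\Lambda^{(k+2)}$, we have $\lambda*\hat y_n=F_n'$ on $(0,T)$. For $z=S(\lambda*y)$, integration by parts gives
$$
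\hat z_n(t)=F_n(t)-e^{-\alpha_nt}F_n(0)-\int_0^t\alpha_ne^{-\alpha_n(t-\tau)}F_n(\tau)\,d\tau .\tag{2.5}
$$
Hence $|\hat z_n(t)|\le2\|\gamma_n\|_{\mathcal M}\|\Lambda\|_\infty$, which proves the estimate.

Fix $n$ and $t$. By (2.5) and $\Lambda(0)=0$, the number $\hat z_n(t)-\hat\zeta_n\Lambda(t)$ is the integral of $\Lambda$ against a fixed $L^1$ function. Along the sequence it is therefore $o(m^{-r})$. It is also bounded by $C\|\gamma_n\|_{\mathcal M}\,m^{-r}$. Dominated convergence in $(n,t)$ completes the proof. ∎

**Lemma 2.3.** *Let $\mu,\nu\in U$, $w=y_\nu-y_\mu$, and $z=S((\nu-\mu)*y_\mu)$. Put $c=\int_0^1R'(y_\mu+\theta w)\,d\theta$ and $Ku=\nu*u-cu$, where $u\in L^2(Q)$ is extended by zero to negative times. Then*
$$
w=z+SKw,\qquad\|w\|\le C\|z\|,\qquad\|w-z\|\le C\big(\|Sz\|+\|S(cz)\|\big).\tag{2.6}
$$
*The constant $C$ and the norm of $K$ are bounded independently of $\mu$ and $\nu$.*

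*Proof.* Subtracting the state equations gives the identity. The coefficient $c$ is uniformly bounded, so $K$ is uniformly bounded on every $L^2(0,t;L^2(\Omega))$. If $u=h+SKu$, then
$$
\|u(t)\|_\Omega^2\le2\|h(t)\|_\Omega^2+C\int_0^t\|u(\tau)\|_\Omega^2\,d\tau ,
$$
and Gronwall's inequality yields $\|u\|\le C\|h\|$. We apply this to $u=w$ with $h=z$, and to $u=w-z$ with $h=SKz=\nu*Sz-S(cz)$. ∎

## 3 Discretization of the delay kernel

In this section $r\ge3$ is fixed. With the Bernoulli numbers $B_{2r}$, we set
$$
\sigma=\frac{2}{2r+1},\qquad c_r=\Big(\frac{|B_{2r}|}{(2r)!}\Big)^{1/2}.
$$
For a bounded interval $I$, let $E_N(f)$ be the $L^2(I)$-distance from $f$ to the splines of degree at most $r-1$ with at most $N$ free knots, counted with multiplicity. Barrow and Smith [1] proved that
$$
\lim_{N\to\infty}N^rE_N(f)=c_r\|f^{(r)}\|_{L^\sigma(I)}\qquad\text{for } f\in C^\infty(\bar I).\tag{3.1}
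$$
They state this on $[0,1]$; other intervals follow by scaling.

We need versions of (3.1) in which $f^{(r)}$ is a measure, the total variation is controlled, and $f$ may be perturbed. We shall repeatedly use that
$$
\Big|\int_0^b|g|^\sigma-\int_0^b|p|^\sigma\Big|\le b^{1-\sigma}\|g-p\|_1^\sigma .\tag{3.2}
$$

The first lemma combines three classical devices: balanced partitions (see [5]), quadrature rules that preserve moments, and stratified random sampling in the manner of Maurey and Makovoz [11].

**Lemma 3.1.** *Let $\mu$ be carried by a union $E\subset[0,b]$ of $L$ compact intervals with $|E|=\ell$, and let $N\ge1$. There are finitely many disjoint open intervals $I_j\subset E$ and independent random measures $\lambda_j$ on $\bar I_j$ with the following properties.*

*(a) $|I_j|\le\ell/N$ and $\|\lambda_j\|_{\mathcal M}\le2\|\mu\|_{\mathcal M}/N$. Each $\lambda_j$ annihilates the polynomials of degree at most $r$, and $\mathbb E\int f\,d\lambda_j=0$ for every continuous $f$.*

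*(b) $\nu=\mu+\sum_j\lambda_j$ is a combination of at most $(4r+6)(N+L)$ Dirac measures, and $\|\nu\|_{\mathcal M}\le\|\mu\|_{\mathcal M}$.*

*(c) $\Lambda=\mathcal I^r(\nu-\mu)$ vanishes outside the $I_j$, has integral zero over each $I_j$, and satisfies $\|\Lambda\|_\infty\le2\|\mu\|_{\mathcal M}\,\ell^{r-1}N^{-r}$.*

*Proof.* Remove from $E$ the endpoints of its components, the $N-1$ quantiles of $|\mu|$, and the $N-1$ quantiles of Lebesgue measure on $E$. At most $2N+L$ open intervals $I_j$ remain. They satisfy $|I_j|\le\ell/N$ and $|\mu|(I_j)\le\|\mu\|_{\mathcal M}/N$.

Let $X_j^\pm$ be the set of nonnegative measures on $\bar I_j$ that have the same moments of orders $0,\dots,r$ as $\mu^\pm|_{I_j}$. This set is convex, weak* compact and metrizable. Its extreme points have at most $r+1$ points in their support. Indeed, if $\pi$ has more, there are $r+2$ disjoint sets of positive $\pi$-measure. A nontrivial combination $h$ of their indicator functions, with $|h|\le1$, is $\pi$-orthogonal to the polynomials of degree at most $r$. Then $\pi$ is the midpoint of $(1\pm h)\pi$.

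By Choquet's theorem [13], each point of a metrizable compact convex set is the barycenter of a probability measure on its extreme points. Thus there are independent random extreme points $\pi_j^\pm$ of $X_j^\pm$ with means $\mu^\pm|_{I_j}$. Put $\lambda_j=\pi_j^+-\pi_j^--\mu|_{I_j}$. Then (a) holds.

The measure $\nu$ has at most $2N+2L+2(r+1)(2N+L)$ atoms. The masses of $\pi_j^+$ and $\pi_j^-$ add up to $|\mu|(I_j)$. This gives (b). Finally, (c) follows from (a), since the functions $\mathcal I^r\lambda_j$ and $\mathcal I^{r+1}\lambda_j$ vanish outside $I_j$. ∎

**Lemma 3.2.** *Let $\xi\in\mathcal M[0,b]$ be singular with respect to Lebesgue measure. Let $\varepsilon,\delta>0$, and let $\eta_m\in\mathcal M[0,b]$ satisfy $\|\eta_m\|_{\mathcal M}\le\varepsilon$. For large $m$, there is a combination $\nu_m$ of at most $\delta m$ Dirac measures on $[0,b]$ such that $\|\nu_m\|_{\mathcal M}\le\|\xi\|_{\mathcal M}+\varepsilon$, the function $\Lambda_m=\mathcal I^r(\nu_m-\xi-\eta_m)$ is supported in $[0,b]$, and*
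$$
m^r\|\Lambda_m\|_\infty\le C_0\,\varepsilon\,\delta^{-r},\qquad m^r\Lambda_m\overset{*}{\rightharpoonup}0 .
$$
*Here $C_0$ depends only on $r$ and $b$.*

*Proof.* Since $\xi$ is singular, there is a finite union $E$ of compact intervals with $|\xi|([0,b]\setminus E)\le\varepsilon$ and $\|\xi\|_{\mathcal M}|E|^{r-1}\le\varepsilon$. Take $N=\lfloor\delta m/(16r+24)\rfloor$. Apply Lemma 3.1 to $\xi|_E$ on $E$, and to $\xi-\xi|_E+\eta_m$ on $[0,b]$. Let $\nu_m$ be the sum of one realization of each.

For large $m$, it has at most $\delta m$ atoms, and $\|\Lambda_m\|_\infty\le(2+4b^{r-1})\varepsilon N^{-r}$. Each of the two parts of $m^r\Lambda_m$ is bounded, and is carried by disjoint intervals of length at most $b/N$ on which it has mean zero. This gives the weak* convergence. ∎

The construction in the next theorem uses the periodic Bernoulli function, which is the asymptotic error profile in [1].

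**Theorem 3.3.** *Let $\mu=g\,ds+\mu_s$ be the Lebesgue decomposition of $\mu\in\mathcal M[0,b]$.*

*(i) For every $\varepsilon>0$ and all large $m$, there are combinations $\nu_m$ of at most $m$ Dirac measures on $[0,b]$ with $\|\nu_m\|_{\mathcal M}\le\|\mu\|_{\mathcal M}+\varepsilon$, such that $\Lambda_m=\mathcal I^r(\nu_m-\mu)$ is supported in $[0,b]$ and*
$$
m^r\Lambda_m\overset{*}{\rightharpoonup}0\ \text{ in }L^\infty(0,b),\qquad\limsup_{m\to\infty}m^r\|\Lambda_m\|_2\le c_r\|g\|_\sigma+\varepsilon .
$$

*(ii) Let $\nu_m=\sum_{i=1}^m\kappa_i^m\delta_{s_i^m}$ with $s_i^m\in[0,b]$, where $m$ may run through a subsequence. Suppose that $\frac1m\sum_i\delta_{s_i^m}\overset{*}{\rightharpoonup}\chi$, and let $\vartheta$ be the density of the absolutely continuous part of $\chi$. If $h_m\in W^{r,1}(0,b)$ and $\|h_m^{(r)}\|_1\to0$, then*
$$
\liminf_{m\to\infty}m^{2r}\|\mathcal I^r(\nu_m-\mu)+h_m\|^2_{L^2(0,b)}\ge c_r^2\int_{\{g\ne0\}}\frac{g^2}{\vartheta^{2r}}\,ds .
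$$

*Proof.* (i) Fix $\delta\in(0,1)$ and $\varepsilon'>0$. Choose $p\in C_c^\infty(0,b)$ with $\|p-g\|_1<\varepsilon'$. Normalizing a smooth, positive, uniformly close majorant of $|p|^\sigma$, we obtain a smooth $\vartheta>0$ on $[0,b]$ with
$$
\int_0^b\vartheta=1,\qquad\int_0^bp^2\vartheta^{-2r}\le\|p\|_\sigma^2+\varepsilon' .
$$
Put $\Theta(t)=\int_0^t\vartheta$, $N=\lfloor(1-\delta)m\rfloor$, and $s_i=\Theta^{-1}(i/N)$.

Let $P$ be the $1$-periodic extension of $-B_r(t)/r!$, where $B_r(t)$ is the Bernoulli polynomial on $[0,1]$. Then
$$
\int_0^1P=0,\qquad\int_0^1P^2=c_r^2,\qquad P^{(r)}=\sum_{i\in\mathbb Z}\delta_i-1 .
$$
Define $\Lambda_m^0=N^{-r}p\,\vartheta^{-r}P(N\Theta)$. Averaging over periods gives
$$
N^r\Lambda_m^0\overset{*}{\rightharpoonup}0,\qquad N^{2r}\|\Lambda_m^0\|_2^2\to c_r^2\int_0^bp^2\vartheta^{-2r}.
$$
The derivatives of $P$ up to order $r-1$ are bounded. Hence the product and chain rules give
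$$
(\Lambda_m^0)^{(r)}=\nu_m^0-p+q_m,\qquad\nu_m^0=\sum_{i=1}^{N-1}\frac{p(s_i)}{N\vartheta(s_i)}\,\delta_{s_i},\qquad\|q_m\|_\infty=O(N^{-1}).
$$
The norms $\|\nu_m^0\|_{\mathcal M}$ are Riemann sums converging to $\|p\|_1$.

Apply Lemma 3.2 with $\xi=\mu_s$, $\eta_m=g-p+q_m$ and the tolerance $\varepsilon'$. Call the results $\nu_m^1$ and $\Lambda_m^1$. For large $m$, the measure $\nu_m=\nu_m^0+\nu_m^1$ has at most $m$ atoms and norm at most $\|\mu\|_{\mathcal M}+2\varepsilon'$. Moreover, $\Lambda_m=\Lambda_m^0+\Lambda_m^1$, so that
$$
\limsup_{m\to\infty}m^r\|\Lambda_m\|_2\le(1-\delta)^{-r}c_r\big(\|p\|_\sigma^2+\varepsilon'\big)^{1/2}+C_0\sqrt b\,\varepsilon'\delta^{-r}.
$$
By (3.2), it suffices to take first $\delta$ and then $\varepsilon'$ small.

(ii) Write $u_m=\mathcal I^r(\nu_m-\mu)+h_m$. Let $I\subset(0,b)$ be an open interval and $\theta>\chi(\bar I)$. For large $m$, the spline $\mathcal I^r\nu_m$ has at most $\theta m$ knots in $I$.

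Given $\varepsilon,\delta>0$, choose $f\in C^\infty(\bar I)$ with $\|f^{(r)}-g\|_{L^1(I)}<\varepsilon$. On $I$, the $r$-th derivative of $\mathcal I^r\mu-h_m-f$ is $\mu_s$ plus a function whose $L^1$-norm is eventually at most $\varepsilon$. By Lemma 3.2, $\mathcal I^r\mu-h_m-f$ is uniformly within $C_0\varepsilon(\delta m)^{-r}$ of a spline with at most $\delta m$ knots. Subtracting this spline from $\mathcal I^r\nu_m$, we get
$$
E_{\lceil(\theta+\delta)m\rceil}(f)\le\|u_m\|_{L^2(I)}+C_0\sqrt b\,\varepsilon(\delta m)^{-r}.
$$
Use (3.1), and let $\varepsilon\to0$, then $\delta\to0$, then $\theta\downarrow\chi(\bar I)$. If $g$ does not vanish a.e. on $I$, the result is
$$
\liminf_{m\to\infty}m^{2r}\|u_m\|_{L^2(I)}^2\ge c_r^2\,|I|\Big(\frac1{|I|}\int_I|g|^\sigma\Big)^{2r+1}\Big(\frac{\chi(\bar I)}{|I|}\Big)^{-2r},
$$
where the right-hand side may be $+\infty$.

Sum over the intervals of a dyadic partition of $(0,b)$ and let its mesh size tend to zero. By Lebesgue's differentiation theorem, the two averages converge a.e. to $|g|^\sigma$ and $\vartheta$. Fatou's lemma proves the claim. ∎

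## 4 Convergence of the optimal values and delays

We begin with the estimate for general targets.

**Theorem 4.1.** *Under (A1)–(A3), there is a constant $C$ such that*
$$
0\le v_m-v\le C\,m^{-6}\qquad\text{for all }m\ge1 .
$$

*Proof.* It suffices to consider $m\ge36$. Let $\mu$ solve (P), with state $y$ and adjoint state $\varphi$. Apply Lemma 3.1 with $r=3$, $E=[0,b]$ and $N=\lfloor m/18\rfloor-1$. We obtain a random $\nu\in U_m$. Put $\lambda=\nu-\mu=\sum_j\lambda_j$ and $w=y_\nu-y$. All constants below are deterministic and independent of $N$.

*Step 1: expansion of the cost.* We have $\|\mathcal I^3\lambda\|_\infty\le CN^{-3}$. Time reversal turns $S^*\varphi^\lambda$ into $S(\lambda*\check\varphi)$. Hence Theorem 2.1 and Lemmas 2.2 and 2.3 give
$$
\|w\|\le CN^{-3},\qquad\|S^*\varphi^\lambda\|\le CN^{-3}.\tag{4.1}
$$
The function $w$ satisfies
$$
\partial_tw+Aw+R'(y)w-\mu*w=\lambda*y+\lambda*w-\big[R(y+w)-R(y)-R'(y)w\big].
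$$
The bracket is bounded pointwise by $Cw^2$, and $\varphi\in L^\infty(Q)$. Testing with $\varphi$ and using (2.3), we find
$$
J(\nu)-J(\mu)=(y-y_Q,w)+\tfrac12\|w\|^2\le(\varphi,\lambda*y)+(\varphi^\lambda,w)+C\|w\|^2 .
$$
Define $B(\lambda,\lambda')=(\varphi^{\lambda'},S(\lambda*y))$. By (2.6), $(\varphi^\lambda,w)=B(\lambda,\lambda)+(S^*\varphi^\lambda,Kw)$. With (4.1), this yields
$$
J(\nu)-J(\mu)\le(\varphi,\lambda*y)+B(\lambda,\lambda)+CN^{-6}.
$$

*Step 2: expectation.* The first term on the right is the integral of a fixed continuous function against $\lambda$, so it has mean zero. Next, $B(\lambda_i,\lambda_j)$ is the integral against $\lambda_i\otimes\lambda_j$ of the fixed continuous function
$$
(s,s')\mapsto\big(\varphi(\cdot+s'),S(y(\cdot-s))\big).
$$
By independence, it has mean zero for $i\ne j$. Thus
$$
v_m-v\le\mathbb E\,J(\nu)-J(\mu)\le\mathbb E\sum_jB(\lambda_j,\lambda_j)+CN^{-6}.\tag{4.2}
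$$

*Step 3: the diagonal terms.* Put $a=2M/N$ and $h=b/N$. Then
$$
|\mathcal I^2\lambda_j|\le ah\,\mathbf 1_{I_j},\qquad|\mathcal I^3\lambda_j|\le ah^2\,\mathbf 1_{I_j}.
$$
Let $\gamma_n=\hat y_n''$ as in Section 2, and let $\beta_n$ be the total variation measure of $\hat\varphi_n''$ on $(0,T+b)$. By Theorem 2.1, the norms of both sequences are square summable. Two integrations by parts give
$$
|(\varphi^{\lambda_j}(t),e_n)_\Omega|\le ah\,\beta_n(t+I_j).
$$
Introduce the measure
$$
\tilde\gamma_n(X)=|\gamma_n|(X)+\int_0^\infty\alpha_ne^{-\alpha_n\tau}|\gamma_n|(X-\tau)\,d\tau ,
$$
whose mass is at most $2\|\gamma_n\|_{\mathcal M}$. Formula (2.5) shows that
$$
|(S(\lambda_j*y)(t),e_n)_\Omega|\le ah^2\big[\tilde\gamma_n(t-I_j)+|\gamma_n|(-I_j)\big].
$$

We multiply the two bounds and integrate in $t$. If $\tau\in t+I_j$ and $\tau'\in t-I_j$, then $\tau-\tau'$ lies in $2I_j=\{2s:s\in I_j\}$. For fixed $\tau$, the set of $t$ with $\tau\in t+I_j$ has length at most $h$. By Fubini's theorem,
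$$
|B(\lambda_j,\lambda_j)|\le a^2h^4\sum_n\Big[(\beta_n\otimes\tilde\gamma_n)\{(\tau,\tau'):\tau-\tau'\in2I_j\}+\|\beta_n\|_{\mathcal M}\,|\gamma_n|(-I_j)\Big].
$$
The intervals $2I_j$ are pairwise disjoint, and so are the intervals $-I_j$. Summation over $j$ therefore costs no power of $N$:
$$
\sum_j|B(\lambda_j,\lambda_j)|\le3a^2h^4\sum_n\|\beta_n\|_{\mathcal M}\|\gamma_n\|_{\mathcal M}\le CN^{-6}.
$$
Together with (4.2), this proves the theorem. ∎

*Remark 1.* The bound $\mathbb E\,J(\nu)\le J(\mu)+Cm^{-6}$ did not use the optimality of $\mu$. The construction does not increase the norm and preserves the total mass. Hence Theorem 4.1 also holds for the functional of [2], in which a positive multiple of $\|\mu\|_{\mathcal M}$ is added to $J$. It also holds under the additional constraint $\mu([0,b])=0$, which describes the Pyragas form $\sum_i\kappa_i(y(t-s_i)-y(t))$.

Next, we prove a lower bound for arbitrary placements of the delays. From now on $r=k+2$, and $g_\mu$ denotes the density of the absolutely continuous part of $\mu$.

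**Theorem 4.2.** *Let $\mu\in U$ and $y_\mu\in\mathcal B_k(\zeta)$ with $\zeta\ne0$. Suppose that, possibly along a subsequence,*
$$
\nu_m=\sum_{i=1}^m\kappa_i^m\delta_{s_i^m}\in U_m,\qquad\nu_m\overset{*}{\rightharpoonup}\mu,\qquad\frac1m\sum_{i=1}^m\delta_{s_i^m}\overset{*}{\rightharpoonup}\chi .
$$
*If $\vartheta$ is the density of the absolutely continuous part of $\chi$, then*
$$
\liminf_{m\to\infty}m^{2r}\|y_{\nu_m}-y_\mu\|^2\ge c_r^2\,\|\zeta\|_\Omega^2\int_{\{g_\mu\ne0\}}\frac{g_\mu^2}{\vartheta^{2r}}\,ds .
$$

*Proof.* Put $\lambda_m=\nu_m-\mu$ and $w_m=y_{\nu_m}-y_\mu$. Then $\|w_m\|\to0$. Let $\psi$ be a finite combination of the $e_n$ with $\|\psi\|_\Omega=1$ and $a=(\zeta,\psi)_\Omega\ne0$. By (2.2),
$$
(y_\mu(t),\psi)_\Omega=a\,\frac{t_+^k}{k!}+\rho(t),\qquad\rho\in W^{k+1,1}(-b,T).
$$
Test the equation $\partial_tw_m+Aw_m=K_mw_m+\lambda_m*y_\mu$ of Lemma 2.3 with $\psi$, and integrate in time. This gives
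$$
(w_m(t),\psi)_\Omega=a\,\mathcal I^r\lambda_m(t)+G_m(t)+q_m(t),
$$
where
$$
G_m(t)=\int_0^t\lambda_m*\rho\,d\tau,\qquad q_m(t)=\int_0^t\big[(K_mw_m,\psi)_\Omega-(w_m,A\psi)_\Omega\big]\,d\tau .
$$

We have $G_m^{(r)}=\lambda_m*\rho^{(k+1)}\to0$ in $L^1(0,T)$. For a continuous function in place of $\rho^{(k+1)}$, this follows from weak* convergence and dominated convergence. The general case follows by density, because $\|\lambda_m\|_{\mathcal M}\le2M$.

Furthermore, $\|q_m\|_{H^1(0,T)}\le C_\psi\|w_m\|$. Let $\varepsilon>0$. The embedding $H^1(0,T)\subset L^2(0,T)$ is compact. Hence the orthogonal projection $\Pi$ onto the polynomials of some fixed degree satisfies $\|q_m-\Pi q_m\|_2\le\varepsilon\|w_m\|$ for all $m$. The functions $\Pi q_m$ tend to zero in a finite-dimensional space, and so do their derivatives.

Thus $h_m=(G_m+\Pi q_m)/a$ satisfies $\|h_m^{(r)}\|_1\to0$, and
$$
|a|\,\|\mathcal I^r\lambda_m+h_m\|_{L^2(0,b)}\le(1+\varepsilon)\|w_m\| .
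$$
Apply Theorem 3.3(ii), let $\varepsilon\to0$, and take the supremum over $\psi$. ∎

We can now determine the exact asymptotics for reachable targets. Such a target is extended by $y_0$ to negative times, and we set
$$
U_Q=\{\mu\in U:y_\mu=y_Q\},\qquad D=\inf_{\mu\in U_Q}\int_0^b|g_\mu|^{\sigma}\,ds,\qquad\sigma=\frac2{2k+5}.
$$

**Theorem 4.3.** *Let $y_Q=y_{\mu^\dagger}$ with $\|\mu^\dagger\|_{\mathcal M}<M$, and let $y_Q\in\mathcal B_k(\zeta)$. By Theorem 2.1, the latter always holds with $k=1$ and $\zeta=\zeta_{\mu^\dagger}$. Then $v=0$ and*
$$
\lim_{m\to\infty}m^{2k+4}\,v_m=\frac{|B_{2k+4}|}{2\,(2k+4)!}\,\|\zeta\|_\Omega^2\,D^{2k+5}.\tag{4.3}
$$
*Suppose that $\zeta\ne0$, and let $\nu_m=\sum_{i=1}^m\kappa_i^m\delta_{s_i^m}$ solve $(\mathrm P_m)$. If a subsequence converges weak\* to $\mu$, then $\mu\in U_Q$ and $\mu$ attains the infimum $D$. If also $D>0$, then along this subsequence*
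$$
\frac1m\sum_{i=1}^m\delta_{s_i^m}\ \overset{*}{\rightharpoonup}\ \frac1D\,|g_\mu(s)|^{\sigma}\,ds .\tag{4.4}
$$

*Proof.* *Upper bound.* The condition $y_\mu=y_Q$ is equivalent to $\mu*y_Q=\mu^\dagger*y_Q$ on $(0,T)$. Hence $U_Q$ is convex. By (3.2) and convex combination with $\mu^\dagger$, the infimum $D$ does not change if we require $\|\mu\|_{\mathcal M}<M$.

Take such a $\mu\in U_Q$ and $0<\varepsilon<M-\|\mu\|_{\mathcal M}$. Theorem 3.3(i) provides measures $\tilde\nu_m\in U_m$ and functions $\Lambda_m$. Let $w_m$, $z_m$ and $c_m$ be the quantities of Lemma 2.3 for the pair $\mu,\tilde\nu_m$. By Lemma 2.2,
$$
\|z_m-\zeta\Lambda_m\|=o(m^{-r}).
$$
In particular, $m^rz_m\rightharpoonup0$ in $L^2(Q)$ and $\|w_m\|\to0$.

The coefficients $c_m$ are uniformly bounded and converge to $R'(y_Q)$ in $L^2(Q)$. Hence $m^rc_mz_m\rightharpoonup0$ as well. Since $S$ is compact, (2.6) gives $\|w_m-z_m\|=o(m^{-r})$. Consequently,
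$$
\limsup_{m\to\infty}m^r\sqrt{2v_m}\le\limsup_{m\to\infty}m^r\|w_m\|\le\|\zeta\|_\Omega\big(c_r\|g_\mu\|_\sigma+\varepsilon\big).
$$
Letting $\varepsilon\to0$ and minimizing over $\mu$ gives the upper bound in (4.3). This settles the case $\zeta=0$.

*Lower bound and distribution.* Let $\zeta\ne0$. Every subsequence of the optimal measures has a further subsequence along which $\nu_m\overset{*}{\rightharpoonup}\mu$ and $\frac1m\sum_i\delta_{s_i^m}\overset{*}{\rightharpoonup}\chi$. Since $v_m\to0$, we have $\mu\in U_Q$. Write $g=g_\mu$ and $Z=\{g\ne0\}$.

Along this subsequence, the upper bound and Theorem 4.2 give
$$
D^{2r+1}\ge\limsup\frac{2m^{2r}v_m}{c_r^2\|\zeta\|_\Omega^2}\ge\liminf\frac{2m^{2r}v_m}{c_r^2\|\zeta\|_\Omega^2}\ge\int_Z\frac{g^2}{\vartheta^{2r}} .
$$
In particular, $\vartheta>0$ a.e. on $Z$. On the other hand, Hölder's inequality and $\int\vartheta\le1$ give
$$
D^{2r+1}\le\Big(\int_Z|g|^\sigma\Big)^{2r+1}\le\Big(\int_Z\vartheta\Big)^{2r}\int_Z\frac{g^2}{\vartheta^{2r}}\le\int_Z\frac{g^2}{\vartheta^{2r}} .
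$$
Thus equality holds throughout. This proves (4.3) and $\int|g|^\sigma=D$.

If $D>0$, then $\int_Z\vartheta=1$, so $\chi$ is absolutely continuous and carried by $Z$. Equality in Hölder's inequality forces $\vartheta=|g|^\sigma/D$. Hence $\chi$ is determined by $\mu$, and (4.4) follows. ∎

The next result gives conditions under which $D>0$. The use of the initial jump for identifying a delay also appears in [6].

**Theorem 4.4.** *In the setting of Theorem 4.3, let $\zeta\ne0$.*

*(i) If $b<T$ and $y_0$ is a polynomial in $t$ of degree less than $k$, then $U_Q=\{\mu^\dagger\}$.*

*(ii) If $k=1$ and $g_{\mu^\dagger}\notin L^2(0,b)$, then $D>0$.*

*Consequently, for every $R$ satisfying (A1) and every $y_0\not\equiv0$ satisfying (A2), there is a target satisfying (A3) for which $m^6(v_m-v)$ has a positive limit.*

*Proof.* Let $\mu\in U_Q$ and $\lambda=\mu-\mu^\dagger$, so that $\lambda*y_Q=0$ on $(0,T)$. Choose $n$ with $\hat\zeta_n\ne0$ and take the $n$-th coefficient of this identity.

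(i) Here $\rho_n^{(k)}=0$ on $[-b,0]$. Differentiating $k$ times, we see that $u(t)=\lambda([0,t])$ solves
$$
\hat\zeta_n\,u(t)+\int_0^t\rho_n^{(k+1)}(t-\tau)\,u(\tau)\,d\tau=0\quad\text{a.e. in }(0,T).
$$
This is a Volterra equation of the second kind with an integrable kernel, so $u=0$. Since $b<T$, we conclude that $\lambda=0$.

(ii) Differentiating twice gives $\hat\zeta_n\lambda=-\lambda*\rho_n''$ on $(0,T)$. The right-hand side is in $L^2(0,T)$ by Theorem 2.1. Hence $g_\mu-g_{\mu^\dagger}\in L^2(0,b)$, so $g_\mu\ne0$ for every $\mu\in U_Q$. The infimum $D$ is attained by Theorem 4.3 and is therefore positive.

Finally, let $y_0\not\equiv0$. By (2.4), the map $g\mapsto\zeta_{g\,ds}$ is affine, continuous and nonconstant on $L^1(0,b)$. The set of $g$ with $\|g\|_1<M$ and $\zeta_{g\,ds}\ne0$ is thus open and nonempty. It contains a function outside $L^2(0,b)$, and the associated state is the required target. ∎

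Since $|B_6|/(2\cdot6!)=1/60480$, Theorems 4.3 and 4.4(i) prove (1.3).

*Remark 2.* The condition $y_0(0)\in D(A)$ cannot be dropped from Theorem 4.1. Let $b<T$, and let $y_0\in C(\bar\Omega)\cap H^1(\Omega)$ be independent of time, with $y_0\notin D(A)$. Each coefficient of the state still has the form (2.2) with $k=1$ and $\rho_n\in H^2(-b,T)$, but the jumps $\hat\zeta_n$ are not square summable. The proofs of Theorems 4.2 and 4.4(i) involve only finitely many coefficients at a time. They remain valid, now with $|a|$ arbitrarily large. Hence $m^6v_m\to\infty$ whenever $y_Q=y_\mu$ with $\mu\in U$ and $g_\mu\ne0$.

*Remark 3.* For unreachable targets, we have proved the order (1.2), but no exact constant. The lower bounds use the constraint $\sum_i|\kappa_i|\le M$, and we make no claim for weights whose total size grows with $m$.

## 5 Examples

We take $b<T$ and the nonlinearity $R(y)=y(y-0.25)(y-1)$ used in [3]. In each example $y_Q=y_\mu$ with $\|\mu\|_{\mathcal M}<M$, and Theorem 4.4(i) gives $U_Q=\{\mu\}$.

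**Example 5.1.** Let $|\Omega|=1$ and $y_0\equiv1$, so that (2.1) reduces to the ordinary delay equation of the first example in [3]. Let $\mu$ be uniform on an interval of length $L$, with total mass $\kappa\ne0$. Then $\zeta=\kappa$, and
$$
v_m\sim\frac{\kappa^4L^5}{60480}\,m^{-6}.
$$
The optimal delays become uniformly distributed on the interval.

One might instead place the delays at the Gauss–Legendre nodes. Their limiting density is $\vartheta(s)=\pi^{-1}(s(L-s))^{-1/2}$, with $s$ measured from the left endpoint. By Theorem 4.2, for any admissible weights,
$$
\liminf_{m\to\infty}\frac{J(\nu_m)}{v_m}\ge\pi^6\int_0^1s^3(1-s)^3\,ds=\frac{\pi^6}{140}\approx6.87 .
$$

The same theorems apply to the linear test equation of [4], which has a constant history and $\zeta=-2$. There, third-order convergence of Simpson's rule is attributed to the time integrator. Our results show that no quadrature rule with bounded total weight has asymptotic order above three for the state of that equation, even with exact time integration. This also holds for kernels that vanish at the endpoints.

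**Example 5.2.** Let $y_0=y_0(x)$ satisfy (A2) and not be an equilibrium of the uncontrolled equation. Consider the Pyragas feedback with fading memory,
$$
\kappa\int_0^be^{-s/\tau}\big(y(t-s)-y(t)\big)\,ds,\qquad\kappa\ne0,\quad\tau>0 .
$$
The kernel has total mass zero, so $\zeta=\Delta y_0-R(y_0)$. We obtain
$$
v_m\sim\frac{\kappa^2\,\|\Delta y_0-R(y_0)\|_\Omega^2}{60480}\Big(\frac{7\tau}2\big(1-e^{-2b/(7\tau)}\big)\Big)^7m^{-6}.
$$
The limiting density of the optimal delays is proportional to $e^{-2s/(7\tau)}$. Its decay time is $3.5$ times that of the kernel.

**Example 5.3.** A history that joins the solution without a corner improves the order. Let $|\Omega|=1$, and let $\mu=g\,ds\ge0$ have mass $\kappa\notin\{0,\frac34\}$. Take
$$
y_0(t)=1+\theta t,\qquad\theta=\frac{\kappa}{1+\int_0^bs\,g(s)\,ds}.
$$
Then (2.4) vanishes, so $y_\mu\in H^2(-b,T)$. The equation now gives $y_\mu\in H^3(0,T)$ and $y_\mu''(0+)=\theta(\kappa-\frac34)$. Hence $y_\mu\in\mathcal B_2(\zeta)$ with $\zeta=\theta(\kappa-\frac34)\ne0$, and
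$$
v_m\sim\frac{\theta^2(\kappa-\frac34)^2}{2419200}\Big(\int_0^bg^{2/9}\,ds\Big)^9m^{-8}.
$$
The limiting density of the optimal delays is proportional to $g^{2/9}$.
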